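\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\diver}{div}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Generalized Likelihood Ratio Formula\\ through Integration in the Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
We give a short proof of the generalized likelihood ratio (GLR) formula of Ren and Fu, which writes the derivative of $\E(\varphi(g(X,\theta)))$ as a volume integral plus a surface integral. The setting is theirs: $\varphi$ is bounded and measurable, $g$ is $C^2$ with an invertible Jacobian matrix, $X$ has a $C^1$ density on a compact set where the divergence theorem holds, and $\varphi$ satisfies an approximation condition on the boundary. Once integrated in $\theta$, the formula is an equality of finite measures, so it only has to be checked for smooth $\varphi$. The same equality, with polynomials in place of the density, gives the continuity needed to differentiate. No change of variables, Jacobian determinant, or moving domain appears. The proof also shows that $g$ need not be injective, and that for Borel $\varphi$ the formula holds at almost every $\theta$ without the boundary condition.

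\section{INTRODUCTION}\label{sec:intro}
Let $X$ be an input random vector with density $f(x,\theta)$ on a fixed set $\Omega\subset\R^n$, where $\theta$ ranges over an open interval $\Theta$. We want to differentiate the expected sample performance
\[
\E(\varphi(g(X,\theta)))=\int_\Omega\varphi(g(x,\theta))f(x,\theta)\,dx
\]
with respect to (w.r.t.) $\theta$, when $g$ is smooth but $\varphi$ may jump. Jumps generally bias infinitesimal perturbation analysis (Glasserman 1991), and the likelihood ratio (LR) method (Glynn 1987) only handles a parameter in the density. The push-out LR method (Rubinstein 1992) moves $\theta$ into the density by substituting $y=g(x,\theta)$, but this can make the support depend on $\theta$.

The GLR formula covers that case. Under the conditions in Section~\ref{sec:main}, Ren and Fu (2025, Theorem 2) prove that
\begin{equation}\label{eq:glr}
\frac{d}{d\theta}\E(\varphi(g(X,\theta)))=\int_\Omega\varphi(g)\,(d+l)f\,dx+\int_{\partial\Omega}\varphi(g)\,f\,s^T\vec n\,d\sigma,
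\end{equation}
where all functions are evaluated at $(x,\theta)$ and
\[
s=J_g^{-1}\partial_\theta g,\qquad d=-\diver(fs)/f,\qquad l=\partial_\theta\log f.
\]
The Jacobian matrix $J_g$ and the divergence are taken w.r.t.\ $x$, $\vec n$ is the outward unit normal, and $\sigma$ is surface area.

A toy example suggests how to prove this. Let $X$ be uniform on $[0,1]$ and $g(x,\theta)=x-\theta$. Then \eqref{eq:glr} reads
\[
\frac{d}{d\theta}\int_{-\theta}^{1-\theta}\varphi(y)\,dy=\varphi(-\theta)-\varphi(1-\theta).
\]
For $\varphi(y)=\ind\{y\le0\}$, this fails at $\theta=0$ and $\theta=1$. Its integrated form,
\[
\E(\varphi(X-b))-\E(\varphi(X-a))=\int_a^b\big(\varphi(-\theta)-\varphi(1-\theta)\big)\,d\theta,
\]
holds for all $a,b$ and every bounded Borel $\varphi$. We therefore prove the integrated form of \eqref{eq:glr} first, and differentiate last.

The GLR method is due to Peng et al.\ (2018), who smooth $\varphi$, integrate by parts, and pass to a limit, for densities that vanish at the boundary. Peng et al.\ (2025) treat uniform inputs, where boundary terms appear, and Peng et al.\ (2022) put the GLR methods in one framework with relaxed conditions. Puchhammer and L'Ecuyer (2022) obtain related density estimators. Ren and Fu (2025) reach \eqref{eq:glr} by smoothing $\varphi$, pushing $\theta$ out, applying the Leibniz rule on the moving domain $g(\Omega,\theta)$, undoing the substitution with two Jacobian identities, and passing to a limit. Ren, Fu, and L'Ecuyer (2025) develop the Leibniz approach further; we could not consult that paper, and our comparisons exclude it.

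Our computation for smooth $\varphi$ is the integration by parts of Peng et al.\ (2018), which also underlies Malliavin weights (Fourni\'e et al.\ 1999; Bally et al.\ 2007). Extending an identity by uniqueness of measures is standard. Our continuity argument is the usual one for weak continuity in time of solutions of transport equations (see, e.g., Ambrosio et al.\ 2008, Section 8.1). What we add is that these two devices together replace the limit argument of the earlier proofs, and with it the need to estimate a smoothing error on $\Omega$.

Section~\ref{sec:main} states the integrated formula and the theorem of Ren and Fu. Section~\ref{sec:ext} extends them to non-invertible maps and, under a tail condition, to unbounded supports. Section~\ref{sec:ex} tests the assumptions on examples, and Section~\ref{sec:conc} concludes. The first two proofs in the Appendix make up the proof of the main theorem.

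\section{INTEGRATING THE GLR FORMULA IN THE PARAMETER}\label{sec:main}
We work in the setting of Ren and Fu (2025):
\begin{itemize}
\item $\varphi:\R^n\to\R$ is bounded and Borel measurable.
\item $g:\R^n\times\Theta\to\R^n$ is $C^2$, and $J_g$ is invertible on $\Omega\times\Theta$. Hence $s$ is $C^1$ there.
\item $\Omega$ is compact, $\partial\Omega$ has finite area, and the divergence theorem $\int_\Omega\diver F\,dx=\int_{\partial\Omega}F^T\vec n\,d\sigma$ holds for $C^1$ vector fields $F$. The closure of any bounded Lipschitz domain qualifies.
\item The density $f$ is $C^1$ on $\Omega\times\Theta$, up to the boundary of $\Omega$.
\end{itemize}
Ren and Fu use the invertibility of $J_g$ and the regularity of $\partial\Omega$ without listing them; the terms of \eqref{eq:glr} presuppose both. They also assume that $g(\cdot,\theta)$ is injective and that $\Theta$ is bounded, which we do not need.

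Besides the divergence theorem, we use two textbook facts. One is the Weierstrass theorem: a continuous function on a compact subset of a Euclidean space is a uniform limit of polynomials. The other is uniqueness of measures.

\begin{lemma}\label{lem:unique}
If a finite signed Borel measure $\mu$ on $\R^m$ satisfies $\int\psi\,d\mu=0$ for all bounded smooth $\psi$, then $\mu=0$.
\end{lemma}

Indeed, the indicator of a closed box is a bounded pointwise limit of smooth functions. So $\mu$ vanishes on boxes, and then on all Borel sets by the $\pi$--$\lambda$ theorem (Billingsley 1995).

It pays to allow weights other than the density. For a continuous function $w$ on $\Omega\times\Theta$, define the volume and surface integrals
\[
V_w(\theta)=\int_\Omega\varphi(g)\,w\,dx,\qquad S_w(\theta)=\int_{\partial\Omega}\varphi(g)\,w\,s^T\vec n\,d\sigma.
\]
Both are bounded on compact subintervals of $\Theta$. If $w$ is $C^1$, put
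\[
Lw=\partial_\theta w-\diver(ws),
\]
a continuous function. The product $(d+l)f$ is $Lf$, and is read this way also where $f=0$. Thus \eqref{eq:glr} says that $V_f'=V_{Lf}+S_f$.

\begin{proposition}\label{prop:int}
In the setting above, the following hold.
\begin{enumerate}
\item[(a)] For every $C^1$ weight $w$ and every $[a,b]\subset\Theta$,
\begin{equation}\label{eq:int}
V_w(b)-V_w(a)=\int_a^b\big(V_{Lw}(\theta)+S_w(\theta)\big)\,d\theta.
\end{equation}
\item[(b)] For every continuous weight $w$, the function $V_w$ is continuous on $\Theta$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. One can read \eqref{eq:int} as a mass balance. A particle moving with velocity $-s$ keeps its value of $g$, and hence of $\varphi(g)$, however rough $\varphi$ is. If the particles have density $w$, then $V_w$ changes only because mass is created inside $\Omega$, at rate $Lw$, or enters through $\partial\Omega$, at rate $w\,s^T\vec n$.

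By Proposition~\ref{prop:int}, formula \eqref{eq:glr} holds as soon as $S_f$ is continuous. The boundary condition of Ren and Fu ensures this.

\begin{theorem}[Ren and Fu 2025, Theorem 2]\label{thm:main}
In the setting above, suppose that there are smooth functions $\varphi_k$ with
\begin{equation}\label{eq:H}
\lim_{k\to\infty}\int_{\partial\Omega}\sup_{\theta\in\Theta}\big|(\varphi(g)-\varphi_k(g))\,f\,s^T\vec n\big|\,d\sigma=0.
\end{equation}
Then $\E(\varphi(g(X,\theta)))$ is continuously differentiable, and \eqref{eq:glr} holds at every $\theta\in\Theta$.
\end{theorem}

This is also proved in the Appendix. The original statement further assumes that $\varphi_k\to\varphi$ in $L^1(g(\Omega,\Theta))$. For Borel $\varphi$ we do not use this. If it is kept, $\varphi$ may be merely Lebesgue measurable, by the reduction at the end of the Appendix.

The shortest argument that we can assemble from earlier work takes the smooth case from Peng et al.\ and the limit from Ren and Fu. It must still show that $\int_\Omega|\varphi(g)-\varphi_k(g)|\,dx\to0$ locally uniformly in $\theta$, and then exchange a limit with a derivative. That estimate takes $L^1$ approximation, the change-of-variables theorem, a bound on the Jacobian determinant, and either injectivity or a covering by local inverses. The present proof has no such step, and the only relation it uses between $g$ and $s$ is $J_gs=\partial_\theta g$. Its one geometric ingredient cannot be avoided: for $\varphi\equiv1$, formula \eqref{eq:glr} is the divergence theorem for the field $fs$.

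\subsection*{Dropping the boundary condition}
Proposition~\ref{prop:int} does not involve \eqref{eq:H}, so it also describes what happens without it.

\begin{corollary}\label{cor:ae}
In the setting above, without assuming \eqref{eq:H}:
\begin{enumerate}
\item[(a)] $\E(\varphi(g(X,\theta)))$ is locally Lipschitz, and \eqref{eq:glr} holds for almost every (a.e.) $\theta$.
\item[(b)] Formula \eqref{eq:glr} holds at $\theta$ if and only if $h^{-1}\int_\theta^{\theta+h}S_f(t)\,dt\to S_f(\theta)$ as $h\to0$.
\item[(c)] It holds at $\theta$ if $\varphi$ is continuous at $g(x,\theta)$ for $\sigma$-a.e.\ $x\in\partial\Omega$ with $f(x,\theta)s(x,\theta)^T\vec n(x)\neq0$.
\end{enumerate}
\end{corollary}

\section{NON-INVERTIBLE MAPS VIA THE SAME IDENTITY}\label{sec:ext}
Since $g$ is never inverted, locally invertible maps are already covered. In fact, for bounded Borel $\varphi:\R^m\to\R$, the proofs of Proposition~\ref{prop:int}, Theorem~\ref{thm:main} and Corollary~\ref{cor:ae} apply word for word to any $C^1$ map $g:\R^n\times\Theta\to\R^m$ and any $C^1$ vector field $s$ with
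\begin{equation}\label{eq:s}
J_g\,s=\partial_\theta g\quad\text{on }\Omega\times\Theta.
\end{equation}
For example, if $g$ is $C^2$ and $J_g$ has rank $m$ on $\Omega\times\Theta$, one may take $s=J_g^T(J_gJ_g^T)^{-1}\partial_\theta g$.

\subsection*{Unbounded support}
Ren and Fu outline an extension to unbounded $\Omega$ that truncates the domain. With Proposition~\ref{prop:int} we can truncate the weight instead, which creates no new boundary.

\begin{proposition}\label{prop:unb}
Let $\Omega$ be the closure of a possibly unbounded open set with locally Lipschitz boundary. Let $\varphi$ be bounded and Borel, and let $f,g,s$ be $C^1$ and satisfy \eqref{eq:s}. Suppose that, uniformly on compact subintervals of $\Theta$,
\begin{equation}\label{eq:tail}
\int_{\Omega\cap\{|x|\ge R\}}\Big(|Lf|+\frac{f|s|}{|x|}\Big)dx+\int_{\partial\Omega\cap\{|x|\ge R\}}f\,|s^T\vec n|\,d\sigma\longrightarrow0\quad\text{as }R\to\infty.
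\end{equation}
Then the conclusions of Corollary~\ref{cor:ae} hold.
\end{proposition}

\section{EXAMPLES}\label{sec:ex}
Condition \eqref{eq:H} can fail in simple problems where the formula is valid. Let $X$ be uniform on $[0,1]^2$, $g(x,\theta)=(x_1+x_2-\theta,\,x_2)$, $\varphi(y)=\ind\{y_1\le0\}$, and $\Theta\subset(0,1)$. Then $s=(-1,0)^T$ and $Lf=0$. At a boundary point $(0,x_2)$ with $x_2\in\Theta$, the function $\theta\mapsto\varphi(g)$ has a unit jump, so its uniform distance from any continuous function is at least $1/2$. The integral in \eqref{eq:H} is therefore at least half the length of $\Theta$, for every choice of $\varphi_k$. Corollary~\ref{cor:ae}(c) still applies at every $\theta$ and gives
\[
\frac{d}{d\theta}\E(\ind\{X_1+X_2\le\theta\})=\int_0^1\ind\{x_2\le\theta\}\,dx_2=\theta,
\]
in agreement with the exact expectation $\theta^2/2$.

The invertibility of $J_g$ cannot simply be weakened to a.e.\ invertibility, as Section 3 of Ren and Fu (2025) proposes. Let $X$ be uniform on $[-1,1]$, $g(x,\theta)=x^3-\theta$, $\varphi(y)=\ind\{y\le0\}$, and $\Theta=(-1/2,1/2)$. The map $g(\cdot,\theta)$ is a smooth bijection, singular only at $x=0$. Condition \eqref{eq:H} holds whenever $\varphi_k=\varphi$ outside $(-1/k,1/k)$. Yet the expectation $(1+\theta^{1/3})/2$ is not differentiable at $\theta=0$.

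Finally, take the running example of Ren and Fu: $f(x,\theta)=\theta e^{-\theta x}$ on $[0,\infty)$ with $\theta>0$, $g(x,\theta)=x-\theta$, and $\varphi(y)=\ind\{y<0\}$. Here $s=-1$, $Lf=(1/\theta-\theta-x)f$, and $S_f(\theta)=\theta$. Exponential decay gives \eqref{eq:tail}, so Proposition~\ref{prop:unb} confirms that their estimator $\ind\{X<\theta\}(1/\theta-\theta-X)+\theta$ is unbiased for every $\theta>0$.

\section{CONCLUSION}\label{sec:conc}
In the setting of Section~\ref{sec:main}, the GLR formula is the derivative of an identity between measures that holds for every bounded Borel $\varphi$. The identity itself makes the volume term continuous. Only the surface term can obstruct differentiation, and the boundary condition of Ren and Fu is one way to make it continuous. We have not treated unbounded $\varphi$, or singular maps for which \eqref{eq:s} has no $C^1$ solution. Finding usable conditions in the singular case is a natural next problem.

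\section*{APPENDIX}
\subsection*{Proof of Proposition~\ref{prop:int}}
\textbf{Part (a):} First let $\varphi$ be smooth, and put $u=\varphi(g)$. Since $\partial_\theta g=J_gs$, the chain rule gives $\partial_\theta u=s^T\nabla_xu$. Hence
\[
\partial_\theta(uw)=u\,\partial_\theta w+w\,s^T\nabla_xu=u\,Lw+\diver(uws).
\]
Integrating over $\Omega\times[a,b]$ and applying the divergence theorem in $x$ gives \eqref{eq:int}.

For any bounded Borel $\varphi$, each of the four terms in \eqref{eq:int} is the integral of $\varphi(g)$ against a finite signed measure on $\Omega\times[a,b]$ that does not depend on $\varphi$. Taking images under $g$, we can write the difference of the two sides as $\int\varphi\,d\mu$ for a single finite signed Borel measure $\mu$. This vanishes for smooth $\varphi$, so $\mu=0$ by Lemma~\ref{lem:unique}.

\medskip\noindent
\textbf{Part (b):} The integrand in \eqref{eq:int} is locally bounded, so $V_p$ is continuous for every polynomial $p(x,\theta)$. Given $[a,b]\subset\Theta$, choose polynomials $p_k\to w$ uniformly on $\Omega\times[a,b]$. Since $\varphi$ and $\Omega$ are bounded, $V_{p_k}\to V_w$ uniformly on $[a,b]$. Hence $V_w$ is continuous. \hfill$\square$

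\subsection*{Proof of Theorem~\ref{thm:main}}
By \eqref{eq:H}, $S_f$ is the uniform limit of the continuous functions $\theta\mapsto\int_{\partial\Omega}\varphi_k(g)f\,s^T\vec n\,d\sigma$, so it is continuous. By Proposition~\ref{prop:int}(b), so is $V_{Lf}$. The fundamental theorem of calculus, applied to \eqref{eq:int} with $w=f$, shows that $V_f$ is $C^1$ with $V_f'=V_{Lf}+S_f$. This is \eqref{eq:glr}. \hfill$\square$

\subsection*{Proof of Corollary~\ref{cor:ae}}
Take $w=f$ in \eqref{eq:int}. The integrand is locally bounded, so (a) follows from the Lebesgue differentiation theorem. Since $V_{Lf}$ is continuous,
\[
\frac{V_f(\theta+h)-V_f(\theta)}{h}=V_{Lf}(\theta)+\frac1h\int_\theta^{\theta+h}S_f(t)\,dt+o(1),
\]
which gives (b). Under the hypothesis of (c), the integrand of $S_f$ is continuous at $\theta$ for $\sigma$-a.e.\ $x$; at points where $f\,s^T\vec n=0$, this holds because $\varphi$ is bounded. By bounded convergence, $S_f$ is continuous at $\theta$, and (b) applies. \hfill$\square$

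\subsection*{Proof of Proposition~\ref{prop:unb}}
Choose a smooth $\chi:\R^n\to[0,1]$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Put $\chi_R(x)=\chi(x/R)$, so that $|\nabla\chi_R(x)|\le C\,\ind\{|x|\ge R\}/|x|$ with $C$ independent of $R$. The proof of Proposition~\ref{prop:int} applies to weights that vanish outside a fixed ball $|x|\le r$. In part (b), approximate $w$ on $(\Omega\cap\{|x|\le2r\})\times[a,b]$ and use $\chi_rp_k$ in place of $p_k$.

Thus \eqref{eq:int} holds for $w=\chi_Rf$, and $V_{L(\chi_Rf)}$ is continuous. Since
\[
L(\chi_Rf)=\chi_RLf-f\,s^T\nabla\chi_R,
\]
condition \eqref{eq:tail} gives $V_{L(\chi_Rf)}\to V_{Lf}$ and $S_{\chi_Rf}\to S_f$ locally uniformly as $R\to\infty$. Also $V_{\chi_Rf}\to V_f$ pointwise, by dominated convergence. Hence \eqref{eq:int} holds for $w=f$, with $V_{Lf}$ continuous and $S_f$ locally bounded. Parts (a) and (b) of Corollary~\ref{cor:ae} follow as before. Under the hypothesis of (c), each $S_{\chi_Rf}$ is continuous at $\theta$, and so is the locally uniform limit $S_f$. \hfill$\square$

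\subsection*{Lebesgue measurable $\varphi$ in Theorem~\ref{thm:main}}
Suppose that $\varphi$ is only Lebesgue measurable, with $|\varphi|\le M$, that \eqref{eq:H} holds, and that $\varphi_k\to\varphi$ in $L^1(g(\Omega,\Theta))$. Pass to a subsequence along which $\varphi_k\to\varphi$ a.e.\ on $g(\Omega,\Theta)$ and the integrand of \eqref{eq:H} tends to zero $\sigma$-a.e. Let $\tilde\varphi=\lim_k\varphi_k$ wherever this limit exists in $[-M,M]$, and $\tilde\varphi=0$ elsewhere. Then $\tilde\varphi$ is bounded and Borel.

For each $\theta$, we have $\tilde\varphi(g)=\varphi(g)$ a.e.\ on $\Omega$, because the $C^1$ local inverses of $g(\cdot,\theta)$ map null sets to null sets. For $\sigma$-a.e.\ $x\in\partial\Omega$ and all $\theta$, either $f\,s^T\vec n=0$ or $\varphi_k(g)\to\varphi(g)$, so $(\tilde\varphi(g)-\varphi(g))f\,s^T\vec n=0$. Replacing $\varphi$ by $\tilde\varphi$ therefore changes neither \eqref{eq:H} nor any term of \eqref{eq:glr}, and Theorem~\ref{thm:main} applies. \hfill$\square$

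\section*{REFERENCES}
{\footnotesize
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}}
\item Ambrosio, L., N. Gigli, and G. Savar\'e. 2008. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed. Basel: Birkh\"auser.
\item Bally, V., M.-P. Bavouzet, and M. Messaoud. 2007. ``Integration by Parts Formula for Locally Smooth Laws and Applications to Sensitivity Computations''. \emph{Annals of Applied Probability} 17(1):33--66.
\item Billingsley, P. 1995. \emph{Probability and Measure}. 3rd ed. New York: Wiley.
\item Fourni\'e, E., J.-M. Lasry, J. Lebuchoux, P.-L. Lions, and N. Touzi. 1999. ``Applications of Malliavin Calculus to Monte Carlo Methods in Finance''. \emph{Finance and Stochastics} 3(4):391--412.
\item Glasserman, P. 1991. \emph{Gradient Estimation via Perturbation Analysis}. Boston: Kluwer.
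\item Glynn, P. W. 1987. ``Likelihood Ratio Gradient Estimation: An Overview''. In \emph{Proceedings of the 1987 Winter Simulation Conference}, 366--375.
\item Peng, Y., M. C. Fu, J.-Q. Hu, and B. Heidergott. 2018. ``A New Unbiased Stochastic Derivative Estimator for Discontinuous Sample Performances with Structural Parameters''. \emph{Operations Research} 66(2):487--499.
\item Peng, Y., M. C. Fu, J. Hu, P. L'Ecuyer, and B. Tuffin. 2022. ``Variance Reduction for Generalized Likelihood Ratio Method by Conditional Monte Carlo and Randomized Quasi-Monte Carlo Methods''. \emph{Journal of Management Science and Engineering} 7(4):550--577.
\item Peng, Y., M. C. Fu, J. Hu, P. L'Ecuyer, and B. Tuffin. 2025. ``Generalized Likelihood Ratio Method for Stochastic Models with Uniform Random Numbers as Inputs''. \emph{European Journal of Operational Research} 321(2):493--502.
\item Puchhammer, F., and P. L'Ecuyer. 2022. ``Likelihood Ratio Density Estimation for Simulation Models''. In \emph{Proceedings of the 2022 Winter Simulation Conference}, 109--120.
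\item Ren, X., and M. C. Fu. 2025. ``Generalizing the Generalized Likelihood Ratio Method through a Push-Out Leibniz Integration Approach''. arXiv:2504.19366.
\item Ren, X., M. C. Fu, and P. L'Ecuyer. 2025. ``Stochastic Gradient Estimation for Discontinuous Sample Performances: A Leibniz Integration Perspective''. arXiv:2511.00006.
\item Rubinstein, R. Y. 1992. ``Sensitivity Analysis of Discrete Event Systems by the `Push Out' Method''. \emph{Annals of Operations Research} 39:229--250.
\end{list}
}

\end{document}
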